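# Uncomputability of Optimal Scheduling in Single-Server Queues with Deterministic Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

What should replace the Gittins policy when arrivals are not Poisson? We show that if the goal is exact optimality, no algorithm can take its place. We study one preemptive server in slotted time. Policies are non-idling and use only the history of the current regeneration cycle, as every stationary policy does.

Our first setting is mean response time. In each period, one job arrives from each of finitely many classes, either in a batch or evenly spaced. Job sizes are independent and unknown to the scheduler. At every rational load in (0,1), we construct such a queue that has an optimal policy but no computable one.

Our second setting is a D/G/1 with i.i.d. known sizes taking two values, where a job's holding cost is a nondecreasing function of its remaining work. Here too we construct a queue with an optimal policy but no computable one.

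In the batch and D/G/1 settings, it is undecidable whether the optimal cost is at most a given number, although that cost can be approximated to any accuracy. The case of i.i.d. single arrivals with equal holding costs remains open.

## 1 Introduction

We consider preemptive scheduling of one server to minimize mean holding cost. When all jobs have the same holding cost, this amounts to minimizing mean response time.

Under Poisson arrivals, the problem is solved. The Gittins policy ranks each job by its own state and serves the job of least rank. It remains optimal with batch arrivals, partial size information, and holding costs that change during service [13].

Without Poisson arrivals, exact results are rare. The main one is that SRPT minimizes mean response time for any arrival sequence when sizes are known [11]. Hong and Scully [5] describe optimal scheduling under non-Poisson arrivals as intractable, and they bound Gittins's suboptimality instead. For example, in the D/G/1, their bound puts Gittins within one job of the optimal mean queue length.

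Intractability is the premise of that work rather than one of its theorems. Deterministic arrivals seem an especially promising exception: the scheduler knows every future arrival time, and a Gittins rank that also depends on the time until the next arrival might suffice. So we ask:

> Is there any algorithm for optimal scheduling of one server with deterministic arrivals?

### 1.1 Results: No Computable Optimal Policy

The answer is no, in two finitely specified models (Section 3).

- **Mean response time.** One job from each class arrives per period, with independent unknown sizes. At every rational load, some such queue has no computable optimal policy (Theorem 4.1).
- **I.i.d. single arrivals.** Sizes are known and take two values, and holding costs depend on remaining work. Some such queue has no computable optimal policy (Theorem 4.2).

These results concern non-idling policies that restart with each regeneration cycle, which include stationary policies. For batch arrivals in the first model, and for the second model, comparing the optimal cost with a given number is undecidable (Theorem 4.3).

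Each model departs from the G/G/1 of [5] in one substantive respect. The first has batches or a cyclic order of classes, and the second has unequal holding costs. We do not settle the case with neither feature.

### 1.2 Main Obstacles and Key Ideas

*The optimal cost has no formula.* We design queues with an explicit lower bound on cost. A policy attains it exactly when it keeps fitting indivisible pieces of work into the gaps left by urgent work. The proof rests on the WINE identity [12], which also underlies [5].

*Jobs interact only through time.* There is no routing, and a job's cost ignores the other jobs. We therefore encode a program in the *lengths* of the pieces. The only ways to fill a gap are then the steps of a counter machine.

*The scheduler could start over.* If it could run a fresh copy of the machine whenever it liked, it would never have to reach a halting state. We arrange that starting the machine always incurs a small loss. The loss is unavoidable when the workload is low and avoidable otherwise, so an optimal scheduler must keep running the copy it has.

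### 1.3 Outline

Sections 2–4 give related work, the model, and the results. Section 5 outlines the proof, and Sections 6–10 carry it out.

## 2 Related Work

### 2.1 Optimal Scheduling in Queues

Index policies for Poisson arrivals go back to Klimov [8], Sevcik [14], and Gittins [4]. Scully and Harchol-Balter [13, Theorem V.1] prove optimality for Markov-process jobs with batch Poisson arrivals and state-dependent holding costs. Their theorem covers the continuous-time counterparts of our batch and i.i.d. queues once the arrival epochs are made Poisson. Hong and Scully [5] bound Gittins's suboptimality under renewal arrivals, multiple servers, and setup times.

### 2.2 Hardness and Undecidability

Papadimitriou and Tsitsiklis [16] show that optimal control of queueing networks is complete for exponential time. Moseley et al. [15] prove hardness of stochastic scheduling on parallel machines.

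Gamarnik [1, 2] and Gamarnik and Katz [3] prove undecidability of stability and of stationary quantities under a *given* policy. In those works, the prescribed policy carries out the computation. Our queues are stable under every non-idling policy, and it is optimality alone that forces the computation.

We borrow three standard devices. Testing a counter for zero by letting an opponent demand an audit comes from Lincoln et al. [9]. Encoding vectors in the digits of integers is familiar from subset-sum reductions [6]. Section 7.3 uses a cover-free family [7].

## 3 Model

### 3.1 Two Queueing Models

Time is slotted, and the server does one unit of work per slot. Preemption is free. Slots are grouped into *periods* of length $P$. *Epoch* $n$ is time $nP$, just before that slot's arrivals. The load $\rho$ is the mean work arriving per slot, and we assume $\rho<1$.

**The multiclass model.** There are $J$ classes, and one job of each class arrives per period.

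- With *batch* arrivals, all $J$ jobs arrive at the start of the period.
- With *cyclic* arrivals, $J$ divides $P$, and class $j\in\{0,\dots,J-1\}$ arrives $jP/J$ slots into the period. Here we require each class to have a positive chance of a size below $P/J$.

Sizes are independent. Each class's distribution is specified by finitely many rational hazard rates, the last of which is positive and repeats forever. The scheduler sees each job's class and attained service. Every job costs 1 per slot, so by Little's law the objective is mean response time.

**The i.i.d. model.** One job arrives at the start of each period. Sizes are i.i.d., with finite support and rational probabilities, and are known on arrival. A job with remaining work $z$ costs $\mathrm{hold}(z)$ per slot, where $\mathrm{hold}$ is a nondecreasing function with positive integer values.

### 3.2 Policies

As in [5], policies are non-idling. The epochs at which the system is empty therefore do not depend on the policy. They divide time into i.i.d. *cycles*. By the usual negative-drift argument, cycle lengths have exponential tails.

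A *policy* chooses a job in each slot using the history of the current cycle and fresh random bits. It is *computable* if a Turing machine with access to fair coins makes its choices. The cost of policy $\pi$ is
$$V^\pi=\frac{\mathbb E[\text{cost of a cycle}]}{\mathbb E[\text{length of a cycle}]},$$
and we write $V^*=\inf_\pi V^\pi$.

## 4 Main Results

**Theorem 4.1.** *For every rational $\rho\in(0,1)$, and for both batch and cyclic arrivals, there is a multiclass queue of load $\rho$ in which some policy minimizes mean response time, but no computable policy does.*

**Theorem 4.2.** *There is an i.i.d. queue with two possible job sizes in which some policy minimizes mean holding cost, but no computable policy does.*

**Theorem 4.3.** *Given a queue and a number $V$, deciding whether $V^*\le V$ is $\Pi^0_1$-complete, and hence undecidable, in each of these cases:*

*(a) batch multiclass queues of any fixed rational load, with $V$ a real algebraic number;*

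*(b) i.i.d. queues with two possible job sizes, with $V$ rational.*

**Proposition 4.4.** *Given a batch multiclass queue or an i.i.d. queue, and a rational $\varepsilon>0$, one can compute $V^*$ to within $\varepsilon$ and find a computable policy of cost at most $V^*+\varepsilon$.*

### 4.1 Remarks on Main Results

**What is ruled out.** Theorems 4.1 and 4.2 each concern a single fixed queue. They exclude every computable rule, including indices that depend on the other jobs present or on the time until the next arrival.

**Why policies restart with each cycle.** A policy with a global clock could run more and more accurate approximations as time passes. Some restriction of this kind is therefore needed for a statement about long-run averages.

**Exact versus approximate optimality.** Our queues are very large and rely on exact ties. They say nothing against Gittins as a practical policy. They show that approximate guarantees, such as those of [5], cannot in general be upgraded to exact ones by changing the policy.

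## 5 Proof Overview

In our queues, each period begins with a random amount of urgent work. The backlog of the next most important work, measured in suitable units, then follows a random walk that we call the *height*. This backlog is divided into pieces called *tokens*. Leaving a token partly served while the next urgent work runs is costly.

The proof has four steps.

1. We define a game in which an adversary moves the height up and down. The player survives only by faithfully running a program that never halts (Section 6).
2. We encode game positions as multisets of tokens and build the two queues (Section 7).
3. We prove a lower bound $V_0$ on cost, attained exactly by policies we call *clean* (Section 8).
4. We show that clean policies correspond to surviving the game (Section 9).

Every finite sequence of adversary moves has positive probability. The randomness of job sizes can thus play the adversary's role.

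## 6 The Counter Game

Fix a positive multiple $\kappa$ of $10^6$ and an integer $H$ with $1\le H\le\kappa/2$. Let
$$K=(K_0,K_1,K_2)=(3\kappa+10^4,\ 2\kappa+10^2,\ \kappa).$$
For $a\in\mathbb Z^3$, the number $K\cdot a$ is a multiple of 100. Reducing it modulo $10^4$ and then $10^6$ shows that
$$\max_i|a_i|<100\ \text{ and }\ |K\cdot a|<100\quad\Longrightarrow\quad a=0.\tag{1}$$

Fix two programs $\Pi_0,\Pi_1$ on counters $c_1,c_2$. An instruction is an *increment*, a *halt*, or a *test*. A test follows one arrow if its counter is zero, and otherwise decrements the counter and follows another arrow. Input $x$ means $(c_1,c_2)=(x,0)$. Call $\beta\in\{0,1\}$ *good for $x$* if $\Pi_\beta$ never halts on $x$.

Add a third counter $c_0$. Insert an increment of $c_0$ at the start of each program and on each arrow. The increment inserted on the zero arrow of a test of $c_i$ is called *$i$-marked*.

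**Positions.** A *mode* is an instruction or one of `load`, `safe`, `audit`$_1$, `audit`$_2$. There are two kinds of *nodes*:

- A *main node* is a pair $q=(\text{mode},b)$ with $1\le b\le K_0$. Its size is $s(q)=H+b$.
- The *low nodes* are $o_1,\dots,o_H$, with $s(o_j)=j$.

A *position* is a pair $(q,c)$ with $c\in\mathbb N^3$, where $c=0$ if $q$ is low. Its *height* is $s(q)+K\cdot c$. The game starts at an additional empty position of height 0. Heights $1,\dots,H$ are called *low*.

**Moves.** At height $h$, the adversary announces $\xi=+1$ (up) or $\xi=-1$ (down). The player must move to a position of height $(h+\xi)^+$. There is exactly one position of each height at most $H$, and moving to it is always allowed. Going up from $o_H$ leads to $(\texttt{load},1)$ with $c=0$.

Every other move selects a new mode and a counter change $v$. It requires $c+v\ge0$, and it requires the new value $b+\xi-K\cdot v$ of $b$ to lie in $[1,K_0]$. Write $e_0,e_1,e_2$ for the unit vectors. The up moves are:

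- From `load`, stay in `load`, with $v=e_1$ if $b=K_1$ and $v=0$ otherwise.
- From `safe` or an audit, go to `safe`, with $v=e_0$ if $b=K_0$ and $v=0$ otherwise.
- From an instruction, either *wait*, keeping the mode with $v=0$, or *execute* it. An increment of $c_i$ uses $v=e_i$. At a test of $c_i$, the player may either *claim zero*, with $v=0$, or decrement, with $v=-e_i$, and follows the corresponding arrow. A halt cannot be executed.

On a down move, the new mode is as follows:

- From `load`, it is the first instruction of $\Pi_0$ or $\Pi_1$, as the player chooses.
- From an $i$-marked instruction or `audit`$_i$, it is `audit`$_i$.
- From any other mode, it is `safe`.

A down move has $v=0$ if $b>1$. If $b=1$, it has $v=-e_j$ for a counter $j$ of the player's choice, except that $j\ne i$ when the new mode is `audit`$_i$.

A player with no legal move is *stuck*. Ignoring the conditions on $c$, the moves form a directed graph on the main nodes and $o_H$. Its *edges* have labels $(\xi,v)$, and it does not depend on $H$. Each edge $q\to q'$ satisfies
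$$s(q')-s(q)=\xi-K\cdot v.\tag{2}$$

No two consecutive edges both increment a counter. Indeed, after an increment, either $b=1$, or $b<K_0$ and the next instruction increments $c_0$.

**Lemma 6.1.**

*(a) If every input has a good program, the player can avoid getting stuck. This also holds from any `safe` position.*

*(b) The* loading sequence *of $H+xK_1+2$ ups and one down forces the player to the first instruction of some $\Pi_\beta$, with input $x$. If $\beta$ is not good for $x$, the adversary can then make the player stuck within a bounded number of rounds, keeping the height positive.*

*Proof.* (a) On leaving `load`, pick a program that is good for the resulting input. Execute each instruction as soon as possible, and claim zero only truthfully.

An increment of $c_i$ is executable once $b\ge K_i$, so waiting never takes $b$ past $K_0$. Every test follows an increment of $c_0$, so it is met with $b=1$ and is executable at once. No halt is reached.

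Mode `audit`$_i$ is entered only with $c_i=0$. So on any down move with $b=1$, either a permitted counter is positive, or $c=0$ and the player moves to $o_H$. The remaining moves are always available.

(b) The first claim is immediate from the rules. The adversary then plays up for as long as the player makes no false claim. The player can wait fewer than $K_0$ consecutive rounds. It therefore either makes a false claim or follows the true computation to the halt, where it gets stuck.

After a false claim about $c_i$, the adversary plays only down. The player enters `audit`$_i$ and can never decrement $c_i$. Its height cannot drop below $K_i$, so it gets stuck. ∎

## 7 From the Game to the Queues

### 7.1 Tokens

Each construction specifies $m$ types of *small token*, and a number $\mu_a(q)\in\mathbb N$ for each type $a\in\{1,\dots,m\}$ and node $q$. Let $M=\max_q\sum_a\mu_a(q)$. For a large integer $Z$, put
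$$d_0=Z^{m+1},\qquad d=(2M+2)d_0.$$
The token types and their lengths are:

| Token | Length |
|---|---|
| small token $a$ | $u_a=2d_0-Z^a$ |
| head of node $q$ | $s(q)d-\sum_a\mu_a(q)u_a+\mathbb 1(q\text{ is low})$ |
| counter token $i$ | $K_id$ |
| fresh token (i.i.d. queue only) | $(H+K_0+1)d+2$ |

We have $d_0\le u_m<\dots<u_1<2d_0$. The head of $q$ has length between $(s(q)-1)d+2d_0$ and $s(q)d+1$.

The *bundle* of $q$ consists of its head and $\mu_a(q)$ small tokens of each type $a$. The *code* of position $(q,c)$ is the bundle of $q$ together with $c_i$ counter tokens of each type $i$. The empty position has the empty code. A code of height $h$ has total length
$$hd+\mathbb 1(h\text{ is low}).\tag{3}$$

Let $C$ be $6\kappa(2M+2)$ plus the number of token types. It does not depend on $Z$, so we may fix $Z>C(M+3)$.

**Lemma 7.1.** *Suppose a multiset of tokens has at most $C$ non-counter tokens and total length congruent to $\epsilon\in\{0,1\}$ modulo $d$. Then it is a union of counter tokens and bundles, exactly $\epsilon$ of which are low.*

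*In particular, if $h$ is low, no multiset of tokens has total length $hd$, and only the bundle of $o_h$ has total length $hd+1$.*

*Proof.* Let $x_a$ count the small tokens of type $a$, and let $y_q$ count the heads of $q$. Define
$$n_0=\#\{\text{low heads}\}+2\,\#\{\text{fresh tokens}\}-\epsilon,\qquad n_a=\sum_q\mu_a(q)y_q-x_a .$$
Reducing the total length modulo $d_0$ gives $\sum_{a=0}^m n_aZ^a\equiv0\pmod{Z^{m+1}}$. Each $|n_a|$ is less than $Z$, so each $n_a$ is zero. This proves the first claim.

A multiset of total length at most $Hd+1$ has at most $C$ tokens. It contains no counter token or main bundle, as these are too long. The second claim follows. ∎

### 7.2 The Multiclass Queue

Take $\kappa=10^6$ and $H=1$. Say that node $q'$ *follows* $q$ in any of these cases:

- $q'=o_1$;
- there is an edge $q\to q'$;
- $q$ is main, $q'$ has mode `safe`, and $s(q')-s(q)$ is even.

There is one small token type for each node $p$, and one more type $*$. Set
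$$\mu_p(q)=\begin{cases}0&q=p,\\1&q\ne p\text{ and }q\text{ follows }p,\\2&\text{otherwise,}\end{cases}\qquad\quad\mu_*(q)=\begin{cases}1&q=o_1,\\2&q\text{ is main.}\end{cases}$$
Then $\mu_a(o_1)\le1$ for all $a$, and
$$\mu_a(q')\le\mu_a(q)+1\text{ for all }a\quad\Longleftrightarrow\quad q'=q\text{ or }q'\text{ follows }q.\tag{4}$$

There is one job class per token type, plus class 0, the *gate* class. Let $T$ be the sum of the lengths of all token types. Take $P$ to be a large multiple of $J$ with $P/J>T$, and let
$$r_1=4d,\qquad r_2=3r_1+T,\qquad r_3\ge2(r_1+1)r_2 .$$

Each job is a sequence of *pieces*, and each piece has a *level* 1, 2, or 3. A job can complete only at the end of a piece. It completes at the end of a level-$k$ piece of length $\ell$ with probability $\ell/r_k$.

- A token job starts with one level-2 piece, whose length is that of its token.
- A gate job starts with level-1 pieces. They end when its attained service reaches the positive numbers of the form $P-T+\xi d$, for $\xi\in\{1,-1,-2,-4,-6,\dots\}$. Each of these pieces has length at most $2d$.
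- Any job that survives these initial pieces continues with level-3 pieces of length 1.

Let $U$ be a gate job's total level-1 work. Then $\mathbb E[U]/r_1$ is the probability that the job completes at level 1, so $\mathbb E[U]\le r_1$.

The mean work per period is $\mathbb E[U]+T+\theta r_3$, where $\theta\in(0,J]$ is the mean number of jobs per period that reach level 3. So for any rational $\rho\in(0,1)$ and large enough $P$, an admissible rational $r_3$ gives load exactly $\rho$.

### 7.3 The I.i.d. Queue

Give each edge the weight $1-\sum_iv_i\in\{0,1,2\}$, and let $\mathrm{dist}$ be the resulting directed distance. No two consecutive edges have weight 0, so a path of weight at most 5 has at most 11 edges.

In-degrees are bounded independently of $\kappa$. Hence there is a constant $C_0$, independent of $\kappa$, such that each $q'$ has at most $C_0$ nodes $p$ with $\mathrm{dist}(p,q')\le5$.

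Label the $O(\kappa)$ nodes of the graph with distinct binary strings of length $O(\log\kappa)$. Let $S_1,\dots,S_{m-1}$ be all sets of nodes obtained by prescribing at most $C_0$ bits, and let $S_m=\emptyset$. Since $m$ is polylogarithmic in $\kappa$, we can choose $\kappa$ so that $H:=6m+1\le\kappa/2$. Define
$$X_a(q)=6(a-1)+\min\{6,\mathrm{dist}(S_a,q)\}$$
for main nodes and $o_H$. For the other low nodes, set $X_a(o_j)=\min\{j-1,X_a(o_H)\}$.

Let $\mu_a=X_a-X_{a-1}\ge0$, with $X_0=0$. Thus $X_a(q)$ counts the small tokens of length at least $u_a$ in the bundle of $q$. Every main bundle has exactly $6m$ small tokens.

For nodes $q,q'$ of the graph and integers $0\le w\le5$, we claim that
$$X_a(q')\le X_a(q)+w\text{ for all }a\quad\Longleftrightarrow\quad\mathrm{dist}(q,q')\le w.\tag{5}$$
The backward direction is the triangle inequality. For the forward direction, suppose $\mathrm{dist}(q,q')>w$. For each $p$ with $\mathrm{dist}(p,q')\le w$, prescribe one bit of $q$ in which it differs from $p$. The resulting set $S_a$ contains $q$ and has $\mathrm{dist}(S_a,q')>w$. Thus $X_a(q')>X_a(q)+w$.

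Let $T$ be the length of the fresh token, which is the longest token, and let $P=T+d+1$. A job has size $T+U$, where
$$\mathbb P(U=2d+1)=\tfrac13,\qquad\mathbb P(U=1)=\tfrac23 .$$
The load is less than 1. For $z\le T$, let $\langle z\rangle$ be the least token length that is at least $z$. Define
$$\mathrm{hold}(z)=\begin{cases}\langle z\rangle&z\le T,\\T+3(z-T)&z>T.\end{cases}$$

A job's first $U$ units of work have level 1, and the rest have level 2. A job with remaining work $z\le T$ *carries* a token of length $\langle z\rangle$ and has *progress* $\langle z\rangle-z$. In this queue, only the lengths of tokens matter.

### 7.4 Notation for Both Queues

In the multiclass queue, a job in its level-2 piece *carries* that token. A job's *progress* is the service it has received in its current piece. In both queues, the *inventory* at an epoch is the multiset of tokens being carried.

Period $n$ brings $U_n<P$ units of level-1 work and $T$ units of level-2 work. Define
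$$\xi_n=(U_n+T-P)/d,\qquad h_0=0,\qquad h_{n+1}=(h_n+\xi_n)^+ .$$
The $\xi_n$ are i.i.d., and the values $+1$ and $-1$ both have positive probability. An inventory at epoch $n$ is *exact* if its total length is (3) with $h=h_n$.

Let $W_k(t)$ be the remaining work of level at most $k$ in slot $t$, counted after arrivals. Let $W_k^*(t)$ be its value under strict priority by level. Levels never decrease along a job, so $W_k^*$ drops by one in every slot in which it is positive. Two facts follow.

- The difference $W_k-W_k^*$ is nonnegative, and it cannot shrink in a slot where $W_k^*>0$.
- At epoch $n$, we have $W_1^*=0$ and $W_2^*=h_nd$.

The second fact also holds for cyclic arrivals, because every token job arrives more than $T$ slots before its period ends.

## 8 A Lower Bound on Cost

Let $D_k(t)$ be the total progress of the level-$k$ jobs that are *not served* in slot $t$. In the i.i.d. queue, take $D_1=0$.

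**Definition 8.1.** Period $n$ is *clean* if all of the following hold.

- In every slot, $W_1=W_1^*$, $W_2=W_2^*$, and $D_1=0$.
- If $h_n$ is low, then $D_2=1$ in the first $U_n$ slots and $D_2=0$ afterwards.
- If $h_n$ is not low, then $D_2=0$ throughout.

A policy is *clean* if all its periods are almost surely clean.

In a clean period, the first slot serves the newly arrived level-1 work. So *a clean period starts with an exact inventory*.

**Lemma 8.2.** *For each of the two queues, there are constants $V_0$ and $\eta>0$ such that every policy satisfies*
$$V^\pi\ge V_0+\eta\,\mathbb E[\text{number of unclean periods in a cycle}].$$
*Clean policies have $V^\pi=V_0$.*

*Proof.* **Step 1: Express cost in terms of work.** In the multiclass queue, consider a job with progress $a$ in a level-$k$ piece. Let $R_j$ be its remaining level-$j$ work. The job completes at the end of exactly one piece. Summing the probabilities of these events gives
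$$1=\mathbb E\Big[\frac{R_1}{r_1}+\frac{R_2}{r_2}+\frac{R_3}{r_3}\,\Big|\,\text{history}\Big]+\frac a{r_k}.$$
This is a discrete form of single-job WINE [12]. Sum over jobs and multiply by $r_2$. We find that $r_2$ times the cost of a slot is the conditional expectation of
$$\gamma_1W_1+\gamma_2W_2+\frac{r_2}{r_3}W_3+(\gamma_1+1)(\text{level-1 progress})+(\text{level-2 progress}),\tag{6}$$
where $\gamma_1=r_2/r_1-1$ and $\gamma_2=1-r_2/r_3$.

In the i.i.d. queue, the cost of a slot is exactly $\gamma_1W_1+\gamma_2W_2+(\text{level-2 progress})$, with $\gamma_1=2$ and $\gamma_2=1$. In both queues,
$$\gamma_1\ge2,\qquad\tfrac12\le\gamma_2\le1,\qquad\gamma_2(\mathbb E[U]+1)-\mathbb E[U]\ge\tfrac12.\tag{7}$$

The total work $W_3$ does not depend on the policy. Neither does the sum, over a cycle, of the progress terms of the job in service, because every unit of work is served exactly once. So up to a positive factor and an additive constant, $V^\pi$ equals $\mathbb E\sum_nY_n$. Here $n$ ranges over the periods of the first cycle, and $Y_n$ is the sum over period $n$ of
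$$\gamma_1(W_1-W_1^*)+\gamma_2(W_2-W_2^*)+(\gamma_1+1)D_1+D_2.\tag{8}$$

**Step 2: Bound each period.** Let $Y_n'=Y_n-U_n\mathbb 1(h_n\text{ is low})$. The subtracted term does not depend on the policy, and $Y_n'=0$ in a clean period. There are three cases.

*Case 1: $h_n$ is not low.* Each term of (8) is zero or at least $1/2$. So $Y_n'\ge1/2$ if the period is unclean.

*Case 2: $h_n$ is low, and $W_k=W_k^*$ at epoch $n$ for $k=1,2$.* The inventory's total length is $h_nd$ plus its total progress. By Lemma 7.1, that progress is at least 1. It contributes to $D_2$ for as long as level-1 work is being served.

Number the period's slots from 0. Suppose the policy first fails to serve level-1 work in slot $j<U_n$. Then $W_1>W_1^*$ in slots $j+1,\dots,U_n$, so
$$Y_n\ge j+2(U_n-j)\ge U_n+1.$$
Otherwise, $D_2\ge1$ in each of the first $U_n$ slots, and any departure from cleanliness adds at least $1/2$. Either way, $Y_n'\ge1/2$ if the period is unclean.

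*Case 3: $h_n$ is low, and $W_k>W_k^*$ at epoch $n$ for $k=1$ or $2$.* The excess persists through slots $0,\dots,U_n$, so $Y_n\ge\gamma_2(U_n+1)$. The event that period $n$ lies in the first cycle and falls in this case is independent of $U_n$. By (7), the conditional mean of $Y_n'$ on this event is at least $1/2$.

Summing over $n$ proves the lemma. ∎

## 9 Clean Policies Play the Counter Game

### 9.1 From Strategies to Policies

**Lemma 9.1.** *If every input has a good program, then each of the two queues has a clean policy.*

*Proof.* The policy keeps its inventory equal to the code of a position of height $h_n$. No token has progress at an epoch, except that a low head has progress 1.

In each period, the policy first serves the level-1 work, which reveals $\xi_n$. It then chooses a *target* position of height $h_{n+1}$. If $\xi_n=\pm1$, the target is given by the strategy of Lemma 6.1(a).

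The only other possibility is an even $\xi_n<0$ in the multiclass queue. If $h_{n+1}\le1$, there is only one possible target. Otherwise, decrement counters one at a time until the resulting $c'$ satisfies $K\cdot c'\le h_{n+1}-2$. The target is
$$\big((\texttt{safe},\ h_{n+1}-1-K\cdot c'),\ c'\big).$$
Its value of $b$ lies in $[1,K_0]$. Its node follows the current node, because $\xi_n$ and all the $K_i$ are even.

If the target is empty, serve all level-2 work one job at a time, starting with any job that has progress. Serve level 3 only when nothing else is present. If the target is not empty, assign its tokens to jobs as follows.

*Multiclass queue.* One token of each type arrives in the period. By (4), and because $\mu_a(o_1)\le1$, the old inventory and the arrivals together contain the target code. Keep such a set of jobs, taking the head from the arrivals. All other token jobs are to be served through their level-2 piece.

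*I.i.d. queue.* If the move increments a counter, the new job becomes that counter token. The old head becomes the new head, which is shorter. On any other move, the new job becomes the new head. The old head, if any, is then *released*, as is a counter job if the move decrements one.

From a nonempty position, this releases $w=1-\sum_iv_i$ jobs. We have $X_a(q')\le X_a(q)+w$, by (5) or by the definition of $X_a(o_j)$. So matching longest to longest assigns each new small token to a released job or an old small job that is at least as long. Unmatched released and small jobs are to be finished. From the empty position no matching is needed, since $o_1$ has no small tokens.

*The schedule.* In both queues, give each job its assigned service without interruption, starting with the old low head if there is one. If the target is low, finish by giving its head one extra unit. This leaves the head with progress 1. In the i.i.d. queue, it cannot instead land on another token length, by Lemma 7.1.

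The level-2 service totals $h_nd+T-h_{n+1}d=P-U_n$, so it fills the period exactly. With cyclic arrivals, the assigned work never runs out early. Indeed, while some token has yet to arrive, more than $T+1$ slots remain, and at most $T$ units of token work are still to come. Hence every period is clean. ∎

### 9.2 From Policies to Strategies

**Lemma 9.2.** *Suppose the inventory at epoch $n$ is the code of a position of height $h_n$, that $\xi_n=\pm1$, and that the inventory at epoch $n+1$ is exact. Then one of the following holds.*

*(a) The new inventory is the code of a position to which the player may legally move.*

*(b) The new inventory consists only of counter tokens. If moreover $\xi_{n+1}=1$, then the inventory at epoch $n+2$ is not exact.*

*Proof.* If $h_{n+1}\le H$, then (a) holds by Lemma 7.1. So assume $h_{n+1}>H$. The old position is then $(q,c)$, with $q$ main or $q=o_H$.

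For each queue, we show that the new inventory consists of counter tokens and at most one main bundle. When it has a bundle, it is the code of some $(q',c+\delta)$, where
$$s(q')-s(q)=\xi_n-K\cdot\delta.\tag{9}$$
We then show that there is an edge $q\to q'$ labeled $(\xi_n,\delta)$, which gives (a).

We also show that an inventory with only counter tokens cannot gain a main bundle in one period. This gives (b), because such an inventory has even height, whereas $h_{n+2}$ is then odd.

*Multiclass queue.* The new inventory is contained in the old one plus one token of each type. So Lemma 7.1 applies, and the new inventory is a union of main bundles and counter tokens. Each main bundle needs two tokens of type $*$. At most three are available, or just one if the old inventory has only counter tokens. This proves both claims about the number of bundles.

Suppose the bundle of $q'$ is present. By (4), either $q'=q$ or $q'$ follows $q$. The difference (9) is odd and $q'$ is main, so there must be an edge $q\to q'$. Let its label be $(\xi,v)$.

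Each $\delta_i$ is at most 1, and (9) gives $K\cdot\delta\ge-K_0-1$. Hence each $\delta_i\ge-9$. Comparing (2) with (9) gives $|K\cdot(v-\delta)|\le2$. By (1), $v=\delta$, and therefore $\xi=\xi_n$.

*I.i.d. queue.* We have $P<4(\kappa-1)d$. A job that stops being a counter token receives at least $d_0$ service. So the new inventory has at most $M+2+P/d_0\le C$ non-counter tokens, and Lemma 7.1 applies.

A counter job needs at least $(\kappa-1)d$ service to become a different counter token, become small, or finish. At most three counter jobs can do so in one period.

Let $w$ count the jobs that become small or finish, among the old counter jobs, the old head, and the new arrival. Then $w\le5$. For each $a$, the number of small tokens of length at least $u_a$ grows by at most $w$. A main bundle has $6m>5$ small tokens, which proves both claims about the number of bundles.

Suppose the bundle of $q'$ is present. Then $|\delta_i|\le5$ for each $i$. Counting the jobs that are not small gives $w=1-\sum_i\delta_i$.

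By (5), there is a path from $q$ to $q'$ of weight at most $w$. It has $L\le11$ edges. Let $(\xi,v)$ be the sum of their labels. Equations (2) and (9) give $|K\cdot(v-\delta)|\le12$. By (1), $v=\delta$, and therefore $\xi=\xi_n$.

The path's weight is thus $L-\sum_i\delta_i$, which forces $L\le1$. Since $\xi\ne0$, the path is a single edge. ∎

## 10 Proofs of Main Results

We use Minsky's theorem [10]: from any Turing machine one can effectively construct a two-counter program that, on input $2^n$, simulates the machine on input $n$, with a separate exit for each halting state.

*Proof of Theorems 4.1 and 4.2.* Let $\varphi_n$ be the $n$th partial computable function. Take a two-counter program that, on input $2^n$, reaches exit $\beta\in\{0,1\}$ if and only if $\varphi_n(n)=\beta$. Let $\Pi_\beta$ be this program, made to halt at exit $\beta$ and to loop at every other exit.

On any input, at most one of $\Pi_0$ and $\Pi_1$ halts, so every input has a good program. By Lemmas 8.2 and 9.1, the corresponding queue has an optimal policy, and its optimal policies are exactly the clean ones.

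Suppose a computable policy is clean. Given $n$, choose job sizes of positive probability that realize the loading sequence for input $2^n$. Search for a finite string of coin flips on which the policy makes all its decisions during this sequence. The search terminates, and the run it finds has positive probability.

A clean policy almost surely has exact inventories, so case (b) of Lemma 9.2 has probability zero. By Lemmas 9.2 and 6.1(b), the run ends with the code of a position at the first instruction of some $\Pi_\beta$, with input $2^n$. Read off this $\beta$ and call it $f(n)$.

If $\Pi_{f(n)}$ halted on $2^n$, the subsequent values of $\xi$ would follow the adversary's winning strategy with positive probability. Lemma 9.2 would then produce an inexact inventory, contradicting cleanliness. Thus $f$ is a total computable function with $f(n)\ne\varphi_n(n)$ for all $n$. Taking $n$ to be an index of $f$ gives a contradiction. ∎

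*Proof of Proposition 4.4.* Let $\tau$ be the number of periods in a cycle. If $\tau>n$, then the first $n$ periods bring more than $nP$ work. A Chernoff bound therefore gives a computable exponential bound on $\mathbb P(\tau>n)$. In particular, $\mathbb E[\tau]$ can be approximated to any accuracy.

A cycle costs at most a known constant times $\tau^2$. So we can find $n$ such that the periods after the $n$th contribute as little as desired, under every policy. Minimizing the expected cost of a cycle's first $n$ periods is a finite dynamic program with rational data. Follow its solution, then serve jobs in arrival order. ∎

*Proof of Theorem 4.3.* By Proposition 4.4, the statement $V^*>V$ is semidecidable, so the problem is in $\Pi^0_1$.

For hardness, take any Turing machine. Let $\Pi_0=\Pi_1$ discard its input and simulate that machine on a fixed input. The constructions of Section 7 are effective. If the machine never halts, then $V^*=V_0$ by Lemmas 8.2 and 9.1.

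Suppose it halts. By Lemmas 6.1(b) and 9.2, the adversary can force an unclean period in the first cycle, within a number of rounds that does not depend on the policy. Each $\xi_n$ is independent of the preceding history. So the adversary's strategy is followed with probability bounded away from zero, uniformly over policies. Lemma 8.2 then gives $V^*>V_0$.

It remains to compute $V_0$. By the proof of Lemma 8.2 and the renewal-reward theorem, it is a rational affine combination of two kinds of stationary quantity: the probability that the height is low, and the means of the $W_k^*$ in the slots of a period.

In the i.i.d. queue, the stationary height satisfies $\mathbb P(h=j)=2^{-j-1}$, so $V_0$ is a computable rational.

In the batch queue, each $W_k^*$, observed at epochs, obeys a recursion $W'=(W+A-P)^+$. The generating function $\hat A$ of $A$ is rational, with rational coefficients, and is analytic beyond the unit disk. The stationary generating function of $W$ is
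$$\frac{Q(z)}{z^P-\hat A(z)},$$
where $Q$ is a polynomial of degree at most $P$. By Rouché's theorem, the denominator has exactly $P$ zeros in the closed unit disk, counted with multiplicity. These must be the zeros of $Q$, and normalization fixes its leading coefficient.

So the mean and the point probabilities of $W$ are computable algebraic numbers. The same then holds for the slot means $\mathbb E[(W+A-t)^+]$, and hence for $V_0$. ∎

## 11 Conclusion

With Poisson arrivals, one index rule schedules a single server optimally in great generality. We have shown that with deterministic arrivals, there need not be any computable optimal rule. This holds for mean response time with periodic multiclass arrivals, and for state-dependent holding costs with i.i.d. single arrivals.

The main question left open is whether it also holds for i.i.d. single arrivals with equal holding costs and finitely many job states. Our i.i.d. construction needs a job's cost to fall at prescribed points without the job leaving. With equal holding costs, each such drop must come from a chance of completion, and a completion can destroy the encoded position. Our method also says nothing about multiple servers with Poisson arrivals, the other setting that [5] regards as intractable.
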